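# COMPUTATIONAL LOWER BOUNDS VIA MASKED MONOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Giancola (2025) concerns a planted sub-matrix with a weak and sparse signal. It states that polynomials of degree $D$ have advantage at most $1+1/D$ in detecting a small increase in the strength or the size of the signal. Its proof builds an almost orthonormal basis. We give a short proof made of one conditioning, the Cauchy–Schwarz inequality and a geometric series. It is an elementary form of the certificate method of Sohn and Wein: each monomial is multiplied by the indicator that its vertices are not planted. For perturbations of the strength we obtain the theorem as stated. For perturbations of the size the printed statement is false. We give a counterexample and prove the bound under a corrected condition. In the same regime of weak signal and small relative perturbation, this condition is necessary up to a factor of three.

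**CONTENTS**

1 Introduction
2 Low-degree method (for unfamiliar readers)
3 Main result
4 Construction and properties of the masked monomials
5 Bounding the advantage: proof of the main theorem
References
A Matching bounds

## 1 INTRODUCTION

Many statistical problems can be solved with unlimited computation, yet resist every known efficient algorithm. The low-degree method gives evidence for such a **statistical-to-computational gap** by showing that polynomials of moderate degree fail (Kunisky, Wein, and Bandeira 2019; Wein 2025). Under a pure noise null hypothesis the monomials are orthonormal, and the computation is routine. They are correlated when the null contains a signal, as in the following problem.

**Problem 1.1** (Complex testing). *Given two distributions $\mathcal P_{\boldsymbol\theta},\mathcal P_{\boldsymbol\theta'}$ that both contain a latent signal, test*
$$\mathrm H_0:\mathbf Y\sim\mathcal P_{\boldsymbol\theta}\qquad\text{against}\qquad\mathrm H_1:\mathbf Y\sim\mathcal P_{\boldsymbol\theta'}.$$

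DOCUMENT STRUCTURE. Section 2 recalls the meaning of the advantage, and section 3 states the results. The whole proof of the upper bound is in sections 4 - 5 and uses no outside result. Appendix A proves the converse and the counterexample.

NOTATION. We write $\mathbb E_0,\mathbb E_1$ for expectations under $\mathrm H_0,\mathrm H_1$, latent variables included. A graph $G$ is a set of edges on $[n]$, possibly empty. It has $|G|$ edges, and $V(G)$ is the set of their endpoints. Its set of connected components is $\mathrm{CC}(G)$. We write $G\sqsubseteq H$ when $G$ is a union of components of $H$, possibly none. Empty products equal one.

### 1.I *Contribution*

The planted sub-matrix model with parameters $\boldsymbol\theta=(k,\lambda)$ is the following. Each vertex of $[n]$ joins a latent set $\mathscr C$ independently with probability $k/n$. Given $\mathscr C$, the entries $(Y_{ij})_{i<j}$ are independent signs with
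$$\mathbb P[Y_{ij}=\pm1\mid\mathscr C]=\frac{1\pm\lambda\,\mathbb 1\{i,j\in\mathscr C\}}{2}.\tag{1.2}$$
There is one variable per unordered pair, as in Giancola (2025, rem. 2.22). Subsection 5.II covers the full $n\times n$ matrix.

**Definition 1.3** (Advantage). *With $f$ ranging over polynomials in the entries of $\mathbf Y$, set*
$$\mathrm{Adv}_{(\leqslant D)}(\mathrm H_0,\mathrm H_1):=\sup_{\deg f\leqslant D}\frac{\mathbb E_1[f]}{\sqrt{\mathbb E_0[f^2]}}.$$

We reprove the bound $\mathrm{Adv}_{(\leqslant D)}\leqslant1+1/D$ of Giancola (2025, thm. 3.8) for a weak signal and a small perturbation. When $\lambda$ is perturbed, the hypotheses are the original ones. When $k$ is perturbed, one of them has to be corrected. The proof has two steps.

1. Entries at a vertex outside $\mathscr C$ are fair signs. This lets us write down a substitute for the likelihood ratio and compute its norm exactly.
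2. In the squared norm, the graphs with $d$ edges contribute at most $1/D$ times as much as those with $d-1$ edges.

### 1.II *Related work*

ALMOST ORTHONORMAL BASES. The original proof reduces to invariant polynomials, classifies the overlaps of two graphs, counts them against automorphisms, and applies Gershgorin's theorem to a Gram matrix. Carpentier, Giancola, Giraud, and Verzelen (2025) develop this strategy for a wider class of models. We need none of these steps.

RECURSIONS. Rush, Skerman, Wein, and Yang (2022), adapting Schramm and Wein (2022), bound the advantage through coefficients defined by a recursion over all subgraphs. They prove that these coefficients factor over connected components. Ours also factor, but each factor is a difference of two moments, so there is no recursion over subgraphs to control. Counting graphs by growing them edge by edge is a standard device, which we recall from Schramm and Wein (2022).

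CERTIFICATES. This is the closest line of work. Sohn and Wein (2025, prop. 1.3) take an orthonormal family in the latent variables and the noise, and form its matrix of inner products with a polynomial basis. Any solution of an associated linear system then certifies a lower bound for estimation. Skeja, Gutiérrez Espinoza, Skerman, and Wein (2026) bring this method to complex testing, with certificates that factor over components and a pruning step. Their theorems give sharp thresholds for a different test, on the number of communities.

Our random variable $L$ in section 4 is a certificate in this sense. The use of latent variables and of a product over components is due to these works, and we claim no priority for the inequality of proposition 4.4. The mask is also implicit in the planted sub-matrix certificate of Sohn and Wein. As we recall it, that certificate weights the latent characters by powers of $-\sqrt{\rho/(1-\rho)}$, with $\rho=k/n$, and summing these terms gives our normalized indicator.

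We simplify this route in two places. First, we start from the indicator. One conditioning then replaces the orthonormal expansion in the latent variables, the matrix and the linear system. Second, inequality 5.2 sums all graphs in one geometric series, for both perturbations at once. There is no pruning, and no enumeration by numbers of vertices or components. This count does not give sharp constants in the signal threshold, and the theorem does not ask for them.

## 2 LOW-DEGREE METHOD (FOR UNFAMILIAR READERS)

An advantage close to one means that no polynomial of degree $D$ shifts its mean by a noticeable fraction of its null standard deviation. The next standard fact makes this precise. We use it only for the converse.

**Lemma 2.1.** *If $\deg f\leqslant D$ and $\mathrm{Var}_0[f]>0$, then*
$$\mathrm{Adv}_{(\leqslant D)}^2\geqslant1+\frac{(\mathbb E_1[f]-\mathbb E_0[f])^2}{\mathrm{Var}_0[f]}.$$

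*Proof.* Normalize $f$ to have mean zero and variance one under $\mathrm H_0$, and let $t=\mathbb E_1[f]$. Then $g=1+tf$ satisfies $\mathbb E_1[g]=\mathbb E_0[g^2]=1+t^2$. □

Failure at degrees slightly above $\log n$ is taken as evidence against polynomial-time algorithms. That interpretation is conjectural, and nothing below relies on it.

## 3 MAIN RESULT

We test $(k_0,\lambda_0)=(k,\lambda)$ against $(k_1,\lambda_1)=(k+\zeta,\lambda+\eta)$ in the model of equation 1.2.

**Assumption 3.1.** *We have $D\geqslant2$ and, for a constant $c_{\mathrm{si}}\geqslant1$,*
$$\max\left\{\frac kn,\ \frac{\lambda k}{\sqrt n},\ \lambda\right\}\leqslant D^{-8c_{\mathrm{si}}}.$$

**Assumption 3.2** (Perturbation). *We have $0\leqslant\eta\leqslant\lambda/D$ and $0\leqslant\zeta\leqslant k/(2D)$.*

If $k\lambda=0$, both hypotheses are pure noise and the advantage is one. We therefore take $\lambda>0$ and an integer $k\geqslant1$. The perturbation is measured by
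$$\gamma:=\frac{\lambda_1k_1^2-\lambda_0k_0^2}{n}.\tag{3.3}$$

**Theorem 3.4.** *Let assumptions 3.1 - 3.2 hold. If $\gamma\leqslant1/\sqrt D$, then*
$$\mathrm{Adv}_{(\leqslant D)}(\mathrm H_0,\mathrm H_1)\leqslant1+\frac1D.$$

**Corollary 3.5** (Theorem 3.8 of Giancola (2025), with the size condition corrected). *Under assumptions 3.1 - 3.2, the advantage is at most $1+1/D$ in each of the following cases:*

- *(strength) $\zeta=0$ and $\eta k^2/n\leqslant D^{-8c_{\mathrm{si}}}$;*
- *(size) $\eta=0$ and $\zeta\lambda k/n\leqslant D^{-8c_{\mathrm{si}}}$.*

*Proof.* In the first case $\gamma=\eta k^2/n$. In the second $\gamma=\zeta\lambda(2k+\zeta)/n\leqslant3\zeta\lambda k/n$. In both, $\gamma\leqslant3D^{-8}\leqslant1/\sqrt D$. □

### 3.I *Discussion*

COMPARISON WITH THE ORIGINAL STATEMENT. The strength case is the original statement, with any $c_{\mathrm{si}}\geqslant1$ in place of a large constant. In the size case, Giancola (2025, ass. 3.7) requires instead
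$$\zeta\sqrt{\lambda/n}\leqslant D^{-8c_{\mathrm{si}}}.\tag{3.6}$$
When $\lambda k^2\leqslant n$ this implies our condition, because $\zeta\lambda k/n=\zeta\sqrt{\lambda/n}\cdot\sqrt{\lambda k^2/n}$. In general it is not sufficient.

**Proposition 3.7** (Counterexample). *Fix any $D\geqslant2$ and any value of $c_{\mathrm{si}}$. The advantage is unbounded over the parameters with $\eta=0$ that satisfy assumptions 3.1 - 3.2 and condition 3.6.*

The error is in equation 6.26 of that paper. It bounds $(1+\zeta/k)^{|V|}-1$, which is at least $|V|\zeta/k$, by a multiple of $(\zeta/k)^2$. The corrected scale agrees with assumption 6.34 in the same paper's sketch of extensions.

TIGHTNESS. No other correction could cover much more than theorem 3.4.

**Proposition 3.8** (Matching bound). *Under assumptions 3.1 - 3.2 we have $\mathrm{Adv}_{(\leqslant D)}^2\geqslant1+\gamma^2/3$. In particular, the advantage exceeds $1+1/D$ when $\gamma\geqslant3/\sqrt D$.*

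Both propositions are proved in appendix A.

## 4 CONSTRUCTION AND PROPERTIES OF THE MASKED MONOMIALS

Let $P_G:=\prod_{\{i,j\}\in G}Y_{ij}$. Since $Y_{ij}^2=1$, we have $P_GP_H=P_{G\triangle H}$, and the $P_G$ with $|G|\leqslant D$ span the polynomials of degree at most $D$. For $\ell\in\{0,1\}$ put $\rho_\ell:=k_\ell/n$. Conditioning on $\mathscr C$ gives
$$m_\ell(G):=\mathbb E_\ell[P_G]=\lambda_\ell^{|G|}\rho_\ell^{|V(G)|},\tag{4.1}$$
which factors over the components of $G$.

**Definition 4.2** (Masked monomials). *Let $A_G$ be the event $V(G)\cap\mathscr C=\varnothing$, so that $\mathbb P_0[A_G]=(1-\rho_0)^{|V(G)|}$. Set*
$$Q_G:=\frac{\mathbb 1_{A_G}}{\mathbb P_0[A_G]}\,P_G.$$

**Lemma 4.3.** *For all graphs $G,H$:*

1. $\mathbb E_0[Q_GP_H]=\mathbb 1\{G\sqsubseteq H\}\,m_0(H\setminus G)$;
2. $\mathbb E_0[Q_GQ_H]=\mathbb 1\{G=H\}/\mathbb P_0[A_G]$.

*Proof.* Given $A_G$, the entries with an endpoint in $V(G)$ are independent fair signs. They are independent of the other entries, whose joint law is unchanged.

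**(claim #1)** The left side equals $\mathbb E_0[P_{G\triangle H}\mid A_G]$. It vanishes if some edge of $G\triangle H$ touches $V(G)$, and it equals $m_0(G\triangle H)$ otherwise. No edge of $G\triangle H$ touches $V(G)$ exactly when $G\subseteq H$ and $H\setminus G$ shares no vertex with $G$. This is the relation $G\sqsubseteq H$.

**(claim #2)** The product $Q_GQ_H$ is a constant multiple of $\mathbb 1_{A_{G\cup H}}P_{G\triangle H}$. Given $A_{G\cup H}$, the entries in $G\triangle H$ are independent fair signs, so the mean is zero for $G\neq H$. Finally, $Q_G^2=\mathbb 1_{A_G}/\mathbb P_0[A_G]^2$. □

**Proposition 4.4.** *Define*
$$\Delta(G):=\prod_{C\in\mathrm{CC}(G)}\big(m_1(C)-m_0(C)\big),\qquad W_d:=\sum_{|G|=d}\frac{\Delta(G)^2}{(1-\rho_0)^{|V(G)|}}.$$
*Then $\mathrm{Adv}_{(\leqslant D)}^2\leqslant W_0+W_1+\dots+W_D$.*

*Proof.* Let $L:=\sum_{|G|\leqslant D}\Delta(G)\,Q_G$. For $|H|\leqslant D$, claim #1 gives
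$$\mathbb E_0[LP_H]=\sum_{G\sqsubseteq H}\Delta(G)\,m_0(H\setminus G)=\prod_{C\in\mathrm{CC}(H)}\big(\Delta(C)+m_0(C)\big)=m_1(H).$$
By linearity and Cauchy–Schwarz, every $f$ of degree at most $D$ satisfies
$$\mathbb E_1[f]=\mathbb E_0[Lf]\leqslant\sqrt{\mathbb E_0[L^2]\,\mathbb E_0[f^2]}.$$
Claim #2 gives $\mathbb E_0[L^2]=W_0+\dots+W_D$. □

## 5 BOUNDING THE ADVANTAGE: PROOF OF THE MAIN THEOREM

We have $W_0=1$, and we compare $W_d$ with $W_{d-1}$. An added edge brings two, one or no new vertices. These three cases give the three terms below.

**Lemma 5.1** (Adding one edge). *Suppose $0<\lambda_0\leqslant\lambda_1\leqslant1$ and $0<\rho_0\leqslant\rho_1<1$. For $1\leqslant d\leqslant D$ we have $W_d\leqslant qW_{d-1}$, where*
$$q:=\frac{\gamma^2}{2(1-\rho_0)^2}+\frac{8D}{1-\rho_0}\cdot\frac{\lambda_1^2k_1^2}{n}+8D^2\lambda_1^2.$$

*Proof.* A graph with $d$ edges has an edge on a cycle, or else an edge at a leaf. Deleting it shows that the graph is $G\cup\{e\}$, where $|G|=d-1$ and $e$ does not join two different components of $G$. Let $s$ be the number of endpoints of $e$ outside $V(G)$. All values of $\Delta$ are nonnegative, since $m_1\geqslant m_0$.

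If $s=2$, the edge $e$ is a new component. It multiplies $\Delta$ by $\lambda_1\rho_1^2-\lambda_0\rho_0^2=\gamma/n$.

If $s\leqslant1$, the edge $e$ extends one component $C$ of $G$. Put $a_\ell:=\lambda_\ell\rho_\ell^s$ and $r:=m_0(C)/m_1(C)$. Since $C$ is nonempty, equation 4.1 gives $r\leqslant a_0/a_1\leqslant1$. Therefore
$$\Delta(C\cup\{e\})=a_1m_1(C)\Big(1-\frac{a_0}{a_1}r\Big)\leqslant a_1m_1(C)(1-r^2)\leqslant2a_1m_1(C)(1-r)=2a_1\Delta(C).\tag{5.2}$$

Since $|V(G)|\leqslant2D$, we have the following upper bounds for each fixed $G$.

| new vertices $s$ | choices of $e$ | factor multiplying the summand of $G$ |
|---|---|---|
| $2$ | $n^2/2$ | $(\gamma/n)^2/(1-\rho_0)^2$ |
| $1$ | $2Dn$ | $4\lambda_1^2\rho_1^2/(1-\rho_0)$ |
| $0$ | $2D^2$ | $4\lambda_1^2$ |

Multiplying the last two columns and adding the rows gives $q$. Summing over $G$ proves the claim. □

### 5.I *Finalization*

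*Proof of theorem 3.4.* Assumption 3.2 gives $\lambda_1\leqslant\frac32\lambda$ and $k_1\leqslant\frac54k$. By assumption 3.1, both $\lambda_1$ and $\lambda_1k_1/\sqrt n$ are then at most $2D^{-8}$, and $\rho_0\leqslant1/4$. Using $\gamma^2\leqslant1/D$ and $D\geqslant2$,
$$q\leqslant\frac{8}{9D}+(43D+32D^2)D^{-16}\leqslant\frac8{9D}+\frac{54}{D^{14}}\leqslant\frac1D.$$
Proposition 4.4 and lemma 5.1 yield
$$\mathrm{Adv}_{(\leqslant D)}^2\leqslant\sum_{d\geqslant0}D^{-d}=1+\frac1{D-1}\leqslant1+\frac2D\leqslant\Big(1+\frac1D\Big)^2.\qquad\square$$

### 5.II *Final remarks and extensions*

FULL MATRIX. Suppose all $n^2$ entries are observed, and that they are conditionally independent with the law of equation 1.2. Edges are then ordered pairs, loops included, and section 4 is unchanged. In lemma 5.1, count loops and pairs of opposite edges as cycles. A loop at a new vertex multiplies $\Delta$ by at most $\lambda_1\rho_1$, so it fits in the row $s=1$. The numbers of choices are now at most $n^2$, $4Dn$ and $4D^2$, which doubles $q$. Theorem 3.4 thus holds for $\gamma\leqslant1/\sqrt{2D}$, and corollary 3.5 holds as written. Observing fewer entries can only decrease the advantage, so a symmetric matrix with its diagonal is covered too.

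LINK WITH THE ORIGINAL BASIS. Giancola (2025, def. 5.11) centers each component, forming $\overline P_H=\prod_{C\in\mathrm{CC}(H)}(P_C-m_0(C))$ before symmetrizing. Expanding this product and applying lemma 4.3 gives
$$\mathbb E_0[Q_G\overline P_H]=m_0(H\setminus G)\sum_{F:\,G\sqsubseteq F\sqsubseteq H}(-1)^{|\mathrm{CC}(H\setminus F)|}=\mathbb 1\{G=H\}.$$
So the masked monomials form an orthogonal family that is exactly dual to the centered one. This explains why the theorem needs no estimate of the Gram matrix. We do not reprove almost orthonormality itself, nor the extensions to other models sketched in that paper.

## A MATCHING BOUNDS

We use the global sum statistic, which also appears in Giancola (2025, app. B).

*Proof of proposition 3.8.* Let $S:=\sum_{i<j}Y_{ij}$ and $N:=\binom n2$. By equation 4.1, $\mathbb E_1[S]-\mathbb E_0[S]=N\gamma/n$.

Under $\mathrm H_0$ each entry has variance in $(0,1]$, and entries on disjoint edges are independent. Two entries whose edges share one vertex have covariance $\lambda^2\rho_0^3(1-\rho_0)$. Each edge meets fewer than $2n$ others, so assumption 3.1 gives
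$$0<\mathrm{Var}_0[S]\leqslant N\Big(1+2\,\frac{\lambda^2k^2}{n}\cdot\frac kn\Big)\leqslant N(1+2D^{-24}).$$
The same assumption forces $n\geqslant D^8k\geqslant256$. By lemma 2.1,
$$\mathrm{Adv}_{(\leqslant D)}^2-1\geqslant\frac{(1-1/n)\,\gamma^2}{2(1+2D^{-24})}\geqslant\frac{\gamma^2}{3}.$$
If $\gamma\geqslant3/\sqrt D$, then $\mathrm{Adv}_{(\leqslant D)}^2\geqslant1+3/D>(1+1/D)^2$. □

*Proof of proposition 3.7.* For an integer $t$, take
$$n=t^{10},\qquad k=t^9,\qquad\lambda=t^{-5},\qquad\zeta=t^7,\qquad\eta=0.$$
Then
$$\frac kn=\frac{\lambda k}{\sqrt n}=t^{-1},\qquad\frac\zeta k=t^{-2},\qquad\zeta\sqrt{\lambda/n}=t^{-1/2}.$$
Whatever $D$ and $c_{\mathrm{si}}$ are, assumptions 3.1 - 3.2 and condition 3.6 hold for all large $t$. However, $\gamma\geqslant2\zeta\lambda k/n=2t$, so proposition 3.8 gives $\mathrm{Adv}_{(\leqslant D)}\geqslant t$. □
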